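\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.8em}

\begin{document}

\title[Tails of the kink count of Gaussian ReLU networks]
{Tails of the Kink Count of Gaussian ReLU Networks via Entropy Bounds and Planted Subnetworks}
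\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the number of kinks of a finite Gaussian ReLU network can deviate from its mean. For $L$ hidden layers of proportional widths and $N$ neurons in total, \"Ozkan and Hirsch computed this mean up to $o(N)$ and left concentration open. For one-dimensional input, we determine the logarithms of both tail probabilities up to powers of $\log N$, for deviations ranging from just above $\sqrt N$ to the largest possible order. The lower tail is of Gaussian type throughout. The upper tail is of Gaussian type only up to deviations $N^{L/(2L-2)}$, beyond which it is cheaper to plant a small sawtooth subnetwork. In particular, for $L\ge3$, falling below the mean by a fixed fraction has probability $\exp(-N^{1+o(1)})$, whereas exceeding it by that fraction has probability $\exp(-N^{2/L+o(1)})$. The far upper tail depends on the parity of $L$. The concentration bounds extend to the Hausdorff measure of the kink set in every fixed input dimension.
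\end{abstract}

\maketitle

\section{Introduction}

A ReLU network with $L$ hidden layers and $N$ neurons can have order $N^L$ affine pieces along a line, but at random initialization it has only order $N$ on average. We determine how likely the values in between are. Following \cite{OH}, a \emph{switch} is a zero at which a hidden preactivation changes sign, and a \emph{kink} is a point of nondifferentiability of the scalar output.

Our main result gives upper and lower bounds for both tails of the number of kinks on an interval. The bounds match up to logarithmic factors in the exponent. They show that the Kac--Rice prediction for the mean describes a single network to within $N^{1/2+o(1)}$. They also show that depth, which affects only the constant in the mean, determines the exponent of the upper tail.

Networks with many regions were constructed by Mont\'ufar, Pascanu, Cho and Bengio \cite{MPCB} and by Telgarsky \cite{Tel}. Hanin and Rolnick \cite{HR} pointed out that the sawtooth construction is fragile and proved that the expected number of regions along a line is $O(N)$. Kogan, Jananthan and Kepner \cite{KJK} found the leading constant at infinite width and asked about the distribution of the count. The closest work is that of \"Ozkan and Hirsch \cite{OH}. They start from the finite network and obtain the expected kink count, and the expected measure of the kink set in higher dimensions, up to $o(N)$. They list error rates and concentration among the questions they do not settle. More recently, Li \cite{Li} computed finite-width corrections to the mean zero-crossing rate of the output along a great circle. These results on counts concern first moments, from which Markov's inequality gives only polynomial upper tails.

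Large deviations are known for other observables and other models. Vogel \cite{Vog} and Macci et al.\ \cite{MPPTT} prove large deviation principles for the output of wide Gaussian networks. These do not transfer to the kink count, which an arbitrarily small perturbation of the output can increase. A second paper of \"Ozkan and Hirsch \cite{OH2} treats deviations of the exponential growth rate, in the depth, of the number of pieces of random compositions of tent maps. Tail bounds for zeros of Gaussian processes, such as those in \cite{BDFZ,Pri}, use stationarity and smoothness, neither of which is available here.

Our argument borrows from several sources. The conditional Kac--Rice formula and the genericity and visibility facts come from \cite{OH}, and the view of a zero count as the length of a curve goes back to Edelman and Kostlan \cite{EK}. Bounding a high moment by conditional means, and matching the bound with a planted structure, is the strategy of Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} for subgraph counts. The structure we plant is the sawtooth of \cite{MPCB,Tel}. The main new step is a deterministic bound on the length of the curve traced by a hidden layer, valid under every linear distortion of small relative entropy.

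Section~\ref{sec:main} states the results, Section~\ref{sec:overview} explains the mechanism, and Section~\ref{sec:disc} lists what remains open. The appendices contain the full proofs.

\section{Model and main results}\label{sec:main}

We use the model of \cite{OH}. Fix $L\ge2$, and let the widths satisfy $N=\sum_{\ell=1}^Ln_\ell$ and $n_\ell/N\to\alpha_\ell\in(0,1)$. For $x\in\R^d$ and $\ell\ge2$, put
\[
z_{1,j}(x)=b_{1,j}+\langle W_{1,j},x\rangle,\qquad
z_{\ell,j}(x)=b_{\ell,j}+\frac1{\sqrt{n_{\ell-1}}}\sum_iW_{\ell,ji}h_{\ell-1,i}(x),
\]
where $h_{\ell,j}=(z_{\ell,j})_+$ in every layer. The output is $f_N=b_{\rm out}+n_L^{-1/2}\sum_ja_jh_{L,j}$. The parameters are independent nondegenerate centered Gaussians. In layer $\ell$, biases have variance $\beta_\ell$ and weights have variance $\gamma_\ell$. Set
\[
A_1=\beta_1,\quad B_1=\gamma_1,\quad A_\ell=\beta_\ell+\tfrac12\gamma_\ell A_{\ell-1},\quad B_\ell=\tfrac12\gamma_\ell B_{\ell-1}.
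\]

Throughout, $N$ is sufficiently large and $\lambda=\log N$. Positive constants $c,C$ may change from line to line. They depend only on $L$, $d$, the variances, the $\alpha_\ell$ and the input domain. We write $u\lesssim v$ for $u\le\lambda^Cv$.

\subsection{One-dimensional input}
Let $d=1$ and $I=[a,b]$ with $a<b$. Let $R_N(I)$ be the number of kinks in $(a,b)$, so that $f_N$ has $1+R_N(I)$ affine regions on $I$. Define
\[
\rho_\ell(t)=\frac{\sqrt{A_\ell B_\ell}}{\pi(A_\ell+B_\ell t^2)},\qquad
M_N(I)=\sum_{\ell=1}^Ln_\ell\int_I\rho_\ell(t)\dd t,
\]
and $\Delta_N=R_N(I)-M_N(I)$. Theorem~2.1 of \cite{OH} states that $\E\Delta_N=o(N)$. Since $0\le R_N(I)\le N^L$, downward deviations are at most $M_N(I)\le N$ and upward deviations are at most $N^L$. The upper tail is governed by
\[
\psi_N(s)=
\begin{cases}
\min\{s^2/N,\ s^{2/L}\},&L\text{ even},\\[2pt]
\min\{s^2/N,\ s^{2/L},\ N+(s/N)^{2/(L-1)}\},&L\text{ odd}.
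\end{cases}
\]

\begin{theorem}[Tails of the kink count]\label{thm:one}
There are $c,C>0$ such that the following hold for all large $N$.
\begin{enumerate}
\item For $\lambda^C\sqrt N\le s\le cN^L$,
\[
\lambda^{-C}\psi_N(s)\le-\log\Pp(\Delta_N\ge s)\le\lambda^C\psi_N(s).
\]
\item For $\lambda^C\sqrt N\le s\le M_N(I)$,
\[
\lambda^{-C}s^2/N\le-\log\Pp(\Delta_N\le-s)\le Cs^2/N.
\]
\item For $2\le K\le N/\lambda^2$,
\[
\|(\Delta_N)_+\|_{L^K}\le\lambda^C\big(\sqrt{NK}+K^{L/2}\big),\qquad
\|(\Delta_N)_-\|_{L^K}\le\lambda^C\sqrt{NK}.
\]
\end{enumerate}
\end{theorem}

The case $K=2$ of (iii) already implies the theorem of \cite{OH}. For $L\ge3$ and fixed $\varepsilon\in(0,1)$, parts (i) and (ii) give
\begin{align*}
\Pp\big(R_N(I)\le(1-\varepsilon)M_N(I)\big)&=\exp(-N^{1+o(1)}),\\
\Pp\big(R_N(I)\ge(1+\varepsilon)M_N(I)\big)&=\exp(-N^{2/L+o(1)}).
\end{align*}
More generally, $\Pp(\Delta_N\ge N^\nu)=\exp(-N^{\chi(\nu)+o(1)})$ for $1/2<\nu<L$, where
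\[
\chi(\nu)=
\begin{cases}
2\nu-1,&\nu\le L/(2L-2),\\
2\nu/L,&L/(2L-2)\le\nu\le L/2,\\
2\nu/L,&\nu\ge L/2,\ L\text{ even},\\
\max\{1,\ 2(\nu-1)/(L-1)\},&\nu\ge L/2,\ L\text{ odd}.
\end{cases}
\]
For odd $L$, the exponent is constant on $[L/2,(L+1)/2]$.

\subsection{Higher-dimensional input}
Fix $d\ge2$ and a nonempty bounded open convex set $D\subset\R^d$. Let $\mathcal R_N(D)$ be the set of kinks in $D$. With $s_\ell(x)=A_\ell+B_\ell\|x\|^2$ and $G\sim N(0,\Id)$, put
\[
\Gamma_\ell(x)=B_\ell\Id-\frac{B_\ell^2xx^{\mathsf T}}{s_\ell(x)},\qquad
M_N(D)=\sum_{\ell=1}^Ln_\ell\int_D\frac{\E\|\Gamma_\ell(x)^{1/2}G\|}{\sqrt{2\pi s_\ell(x)}}\dd x,
\]
and $\Delta_{N,d}=\mathcal H^{d-1}(\mathcal R_N(D))-M_N(D)$. Theorem~2.2 of \cite{OH} states that $\E\Delta_{N,d}=o(N)$.

\begin{theorem}[Concentration of the kink measure]\label{thm:high}
The moment bounds of Theorem~\ref{thm:one}(iii) hold for $\Delta_{N,d}$. For $\lambda^C\sqrt N\le s\le N^{L/2}$,
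\[
\Pp(\Delta_{N,d}\ge s)\le e^{-\lambda^{-C}\psi_N(s)},\qquad
\Pp(\Delta_{N,d}\le-s)\le e^{-\lambda^{-C}s^2/N}.
\]
If $L\ge3$, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $N$,
\[
\Pp(\Delta_{N,d}\ge\varepsilon N)\ge\exp\big(-C_\varepsilon\lambda N^{2d/(2d+L-2)}\big).
\]
\end{theorem}

Thus, from three hidden layers on, the upper tail fails to be exponentially small in $N$ in every input dimension.

\section{Finite-network proof overview}\label{sec:overview}

This section fixes the notation, records the two facts taken from \cite{OH}, and explains where the exponents come from.

\subsection{Feature curves and Kac--Rice}
With $\beta_{L+1}=\gamma_{L+1}=1$, define
\[
\Phi_0(x)=(\sqrt{\beta_1},\sqrt{\gamma_1}\,x),\qquad
\Phi_r(x)=\Big(\sqrt{\beta_{r+1}},\sqrt{\gamma_{r+1}/n_r}\,(h_{r,j}(x))_{j\le n_r}\Big).
\]
Then $z_{r,j}=\langle g_{r,j},\Phi_{r-1}\rangle$ for independent standard Gaussian vectors $g_{r,j}$. Let $\cF_r$ be generated by the first $r$ layers.

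Let $d=1$. The switches of the first $r$ layers cut $I$ into $P_r$ \emph{cells}, on each of which $\Phi_r$ is affine. We have $P_r\le(n_r+1)P_{r-1}$, so $P_r\le N^r$. Suprema of derivatives always ignore the finitely many switches. Let $N_{\ell,j}$ be the number of switches of neuron $(\ell,j)$ in $I$, and put
\[
S_\ell=\sum_jN_{\ell,j},\qquad \mu_\ell=\E[N_{\ell,1}\mid\cF_{\ell-1}].
\]
Given $\cF_{\ell-1}$, the counts $N_{\ell,j}$ are i.i.d. We use the following results of \cite[Lemmas~A.2 and~A.3, Proposition~B.1]{OH}.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Almost surely, each preactivation has finitely many zeros in $I$, all of them are switches, and no two neurons share a zero. Every kink is a switch. A switch is a kink if every later hidden layer has a positive preactivation at that point. In particular, all switches of layer $L$ are kinks.
\item Let $Q_r(t)$ be the Gram matrix of $(\Phi_r(t),\Phi_r'(t))$, and let $\phi(Q)=\sqrt{\det Q}/(\pi Q_{11})$. Then $\mu_\ell=\int_I\phi(Q_{\ell-1}(t))\dd t$.
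\end{enumerate}

\subsection{Moments and distorted length}
By (F2), the mean number of zeros of $\langle g,\Phi\rangle$ is controlled by $\int\|\Phi'\|/\|\Phi\|$. To bound the $j$th moment, we condition on $j-1$ sign changes. The conditioned law of $g$ is log-concave and, apart from negligible cases, has relative entropy $O(j\lambda)$. The moment is therefore controlled by the same integral after a linear distortion of $\Phi$. A distortion of entropy $\kappa$ can substantially shrink or stretch only $O(\kappa)$ directions.

A long distorted curve must turn often. Consider a block of consecutive turns. If the preactivations of layer $r$ are nearly affine on the block, different turns are made by different neurons. They then point in nearly orthogonal directions, and each uses up some entropy. Otherwise the whole block detects a bend of layer $r-1$, and we repeat the argument one layer down. Outside an event of probability $e^{-K}$, with $K\le cN$, each descent loses a factor of about $\sqrt K$. A neuron of layer $\ell\ge2$ then behaves like a subexponential variable of scale $K^{(\ell-2)/2}$, and Bernstein's inequality gives deviations $\sqrt{NK}+K^{\ell/2}$.

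\subsection{Planted subnetworks}
On an interval of length $1/N$, it costs only a constant factor in probability to forbid all but $m$ neurons per layer from switching. The features then span a space of dimension $O(m)$. Prescribing the $m$ special neurons of each layer on this space to polynomial accuracy has probability $\exp(-O(m^2\lambda))$ and can produce order $m^L$ kinks. This gives the term $s^{2/L}$. At the further price $e^{-O(N)}$, the other neurons can be turned off entirely, and wide planted layers can alternate with narrow ones. For odd $L$ there is one more wide layer than narrow layer, which gives the third term of $\psi_N$.

\section{Discussion and limitations}\label{sec:disc}

The mean kink count is linear in $N$ at every fixed depth, so it does not detect that composition multiplies the number of pieces. The upper tail does, and for $L\ge3$ it does so at deviations much smaller than the mean.

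The powers of $\log N$ are not optimized, and we do not identify a rate function. The depth is fixed, and the parameters are Gaussian and untrained. For $d\ge2$ and $L\ge3$, Theorem~\ref{thm:high} places the exponent of the upper tail at scale $N$ between $2/L$ and $2d/(2d+L-2)$. We do not determine its value.

\appendix

\section{Proof of Theorem \ref{thm:one}: one input dimension}

The theorem follows from three propositions. The first bounds the tail probabilities from above and is proved in Appendix~\ref{app:upper}. The other two bound them from below and are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Layerwise deviation bounds]\label{prop:upper}
The following hold uniformly for $I$ inside a fixed bounded set and $\beta_1$ in a fixed compact subset of $(0,\infty)$.
\begin{enumerate}
\item Let $1\le K\le cN$. With probability at least $1-e^{-K}$, we have $R_N(I)=\sum_\ell S_\ell$ and, for every $\ell$,
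\begin{gather}
n_\ell\Big|\mu_\ell-\int_I\rho_\ell\Big|\le\lambda^C\sqrt{NK},\label{eq:mean}\\
-\lambda^C\sqrt{NK}\le S_\ell-n_\ell\mu_\ell\le\lambda^C\big(\sqrt{NK}+K^{\ell/2}\big).\label{eq:layer}
\end{gather}
\item Let $N\le K\le N^2$. With probability at least $1-e^{-K}$, we have $R_N(I)\lesssim K^{L/2}$ if $L$ is even, and $R_N(I)\lesssim NK^{(L-1)/2}$ if $L$ is odd.
\end{enumerate}
\end{proposition}

\begin{proposition}[Gaussian deviations]\label{prop:gauss}
There is $c_0>0$ such that, for $\lambda^C\sqrt N\le s\le c_0N$, both $\Pp(\Delta_N\ge s)$ and $\Pp(\Delta_N\le-s)$ are at least $e^{-Cs^2/N}$. Moreover, $\Pp(R_N(I)=0)\ge e^{-CN}$.
\end{proposition}

\begin{proposition}[Planting]\label{prop:plant}
Let $d\ge1$, and let $U=x_0+[0,\varrho]^d$ lie in a fixed bounded set, with $1/N\le\varrho\le c$. Let $m_0=1$, and let $2\le m_\ell\le n_\ell$ be integers. The kink set in the interior of $U$ has $\mathcal H^{d-1}$-measure at least $\frac12\varrho^{d-1}m_1\cdots m_L$ with probability at least
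\[
\exp\Big(-C\min\Big\{\varrho N+\lambda\max_\ell m_\ell^2,\ \ N+\lambda\sum_{\ell=1}^Lm_{\ell-1}m_\ell\Big\}\Big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Upper bounds on the probabilities.} For (i), take $K=\lambda^{-C'}\psi_N(s)$ with $C'$ large. The lower bound on $s$ ensures $K\ge1$. If $K\le cN$, Proposition~\ref{prop:upper}(i) gives $\Delta_N<s$ with probability at least $1-e^{-K}$. If $K>cN$, Proposition~\ref{prop:upper}(ii) with $\max\{K,N\}$ gives $R_N(I)<s$ with at least that probability. For odd $L$, we use here that $\psi_N(s)\ge2N$ forces $\psi_N(s)\le2(s/N)^{2/(L-1)}$.

For (ii), apply Proposition~\ref{prop:upper}(i) with $K=\lambda^{-C'}s^2/N$. For (iii), apply it with $LK\lambda$ in place of $K$. Since $|\Delta_N|\le N^L$, the exceptional event contributes at most $1$ to the $K$th moment.

\emph{Lower bounds on the probabilities.} Proposition~\ref{prop:gauss} gives (ii); for $s>c_0N$ we use the event $R_N(I)=0$. For (i), let $U=[a,a+1/N]$. Proposition~\ref{prop:plant} with equal $m_\ell$ of order $u^{1/L}$ gives
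\begin{equation}\label{eq:plant}
\Pp(R_N(U)\ge u)\ge\exp(-C\lambda u^{2/L}),\qquad 1\le u\le cN^L.
\end{equation}
We first prove that $-\log\Pp(\Delta_N\ge s)\lesssim\min\{s^2/N,s^{2/L}\}$. Let $C''$ be large.
\begin{itemize}[leftmargin=1.5em]
\item If $s>c_0N$, apply \eqref{eq:plant} with $u=M_N(I)+s\le Cs$, and note that $s^{2/L}\le Cs^2/N$.
\item If $s\le c_0N$ and $s^2/N\le\lambda^{C''}s^{2/L}$, apply Proposition~\ref{prop:gauss}.
\item In the remaining case, put $I'=[a+1/N,b]$. By the upper bound above, which is uniform in the interval, $R_N(I')\le M_N(I')-s$ has probability at most $\exp(-\lambda^{-C'}s^2/N)$. This is less than half the bound \eqref{eq:plant} for $u=3s$. If $R_N(U)\ge3s$ and $R_N(I')>M_N(I')-s$, then $\Delta_N\ge s$, because $M_N(U)\le C\le s$.
\end{itemize}

Finally, let $L$ be odd. The third term of $\psi_N$ matters only if $s\ge N$, and then it suffices to produce $2s$ kinks. In Proposition~\ref{prop:plant}, take $m_\ell=n_\ell$ for odd $\ell$, and for even $\ell$ take
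\[
m_\ell=m=2+\big\lfloor C(sN^{-(L+1)/2})^{2/(L-1)}\big\rfloor.
\]
This is admissible for $s\le cN^L$. The second term in the minimum is at most $C\lambda Nm\le C\lambda(N+(s/N)^{2/(L-1)})$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}: deviation bounds}\label{app:upper}

We state four inputs, deduce the proposition, and then prove the first three. The fourth is proved in Appendix~\ref{app:length}. All estimates have the uniformity claimed in the proposition. The first input controls the conditional mean.

\begin{lemma}[Conditional mean]\label{lem:mean}
For $1\le K\le N$, we have $\|\mu_\ell-\int_I\rho_\ell\|_{L^K}\le C\sqrt{K/N}$.
\end{lemma}

The second input describes the feature curves outside an exponentially small event. Write $\osc_J$ for supremum minus infimum on an interval $J\subset I$, and put
\[
\Omega_r(J)=\sup_{t,t'\in J}\|\Phi_r'(t)-\Phi_r'(t')\|,\qquad
o_r(J)^2=\frac{\gamma_{r+1}}{n_r}\sum_j(\osc_Jz_{r,j}')^2.
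\]
Let $\alpha=\min_\ell\alpha_\ell/(10L)$. Let $\cG_k\in\cF_k$ be the event that, for all $1\le r\le k$:
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\|\Phi_r\|\le C$ and $\|\Phi_r'\|\le C$ on $I$;
\item at most $\alpha N$ preactivations of layer $r$ have a zero in $I$, and at least $n_r/3$ are positive throughout $I$;
\item $\Phi_{r-1}=\Pi_r\Phi_r$ on $I$ for a linear map $\Pi_r$ of norm at most $C$;
\item $o_r(J)\le C\sqrt\lambda\,\Omega_{r-1}(J)$ for every interval $J\subset I$.
\end{enumerate}

\begin{lemma}[Regular layers]\label{lem:good}
There are $\delta_0\in(0,1]$ and a choice of the constants above such that $\Pp(\cG_L)\ge1-e^{-cN}$ whenever $|I|\le\delta_0$.
\end{lemma}

The third input turns moments into geometry. For a positive definite matrix $\Sigma$, put $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$ and
\[
\Ent(\Sigma)=\tfrac12\tr(\Sigma-\Id-\log\Sigma),\qquad
\cL_\kappa(\Phi,J)=\sup_{\Ent(\Sigma)\le\kappa}\int_J\frac{\|\Phi'(t)\|_\Sigma}{\|\Phi(t)\|_\Sigma}\dd t.
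\]
Here $\Ent(\Sigma)$ is the relative entropy of $N(0,\Sigma)$ with respect to $N(0,\Id)$.

\begin{proposition}[Moments of a zero count]\label{prop:pin}
Let $\Phi:J\to\R^n\setminus\{0\}$ be continuous and piecewise affine with at most $P$ pieces. Let $X$ be the number of zeros of $\langle g,\Phi\rangle$, where $g$ is standard Gaussian. For every integer $j\ge1$,
\[
\|X\|_{L^j}\le2+C\log(2P)\,\cL_{j\log(2P)}(\Phi,J),
\]
where $C$ is universal.
\end{proposition}

The fourth input bounds the distorted length. Call layer $r$ \emph{$m$-sparse} if at most $m$ of its neurons have more than $m^{r-1}$ switches in $I$. This property persists when $m$ increases, and layer $1$ always has it.

\begin{proposition}[Distorted length]\label{prop:length}
Let $|I|\le1$, $1\le k<L$ and $\lambda\le\kappa\le N^2$.
\begin{enumerate}
\item On $\cG_k$, we have $\cL_\kappa(\Phi_k,I)\lesssim\kappa^k$.
\item On $\cG_k$, if layers $1,\dots,k$ are $m$-sparse for an integer $m\in[\sqrt\kappa,N^2]$, then $\cL_\kappa(\Phi_k,I)\lesssim\kappa m^{k-1}$.
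\item If $\Phi_{k-1}$ is affine on $J\subset I$ and $\|\Phi_k\|,\|\Phi_k'\|\le N^{2L}$ on $J$, then $\cL_\kappa(\Phi_k,J)\lesssim\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(i) It suffices to take an integer $K\in[\lambda,N]$ and to bound the failure probability by $Ce^{-K}+Ce^{-cN}$. The stated form then follows on replacing $K$ by $\lceil K+\lambda\rceil$. By cutting $I$ into boundedly many pieces, we may assume $|I|\le\delta_0$. Then (F1) and (G2) give $R_N(I)=\sum_\ell S_\ell$ on $\cG_L$. Lemma~\ref{lem:mean} and Markov's inequality give \eqref{eq:mean}.

We prove by induction on $\ell$ that there is a deterministic integer $m_\ell$, with $\lambda\sqrt K\le m_\ell\lesssim\sqrt K$, such that the following $\cF_\ell$-measurable event has the required probability: $\cG_\ell$ holds, \eqref{eq:layer} holds through layer $\ell$, and layers $1,\dots,\ell$ are $m_\ell$-sparse. For $\ell=1$ we have $N_{1,j}\le1$, so Hoeffding's inequality and Lemma~\ref{lem:good} suffice.

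Let $\ell\ge2$ and $m=m_{\ell-1}$. Condition on $\cF_{\ell-1}$, on the event of the previous step. Apply Proposition~\ref{prop:pin} to $X=N_{\ell,1}$ with $P=N^L$. For $j\le2K$, the entropy $j\log(2P)$ is at most $\min\{m^2,N^2\}$. Parts (i) and (ii) of Proposition~\ref{prop:length} therefore give
\[
\|X\|_{L^4}\lesssim1,\qquad \|X\|_{L^j}\le j\omega\quad(1\le j\le2K),\qquad\text{where }\omega=\lambda^Cm^{\ell-2}.
\]
Since $X\ge0$, we have $\E e^{-u(X-\mu_\ell)}\le\exp(u^2\E X^2/2)$ for $u\ge0$, as in \cite{Mau}. Chernoff's bound gives the left inequality in \eqref{eq:layer} with probability at least $1-e^{-K}$.

For the right inequality, put $Y_i=\min\{N_{\ell,i},2eK\omega\}$. Markov's inequality with $j=2K$ shows that $Y_i=N_{\ell,i}$ for all $i$, except with probability $Ne^{-2K}\le e^{-K}$. Now $\|Y_1\|_{L^j}\le ej\omega$ for \emph{all} $j$, so for $j\ge2$,
\[
\E Y_1^j\le(\E Y_1^4)^{1/2}(\E Y_1^{2j-4})^{1/2}\le\lambda^Cj!\,(C\omega)^{j-2}.
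\]
This is Bernstein's moment condition \cite[Theorem~2.10]{BLM}. As $\E Y_1\le\mu_\ell$, with probability at least $1-e^{-K}$ we obtain
\[
\sum_iY_i-n_\ell\mu_\ell\le\lambda^C\sqrt{NK}+C\omega K\lesssim\sqrt{NK}+K^{\ell/2}.
\]
Finally, Markov's inequality with $j=2m$ gives $\Pp(Y_1>2e^2m\omega)\le e^{-2m}$. The probability that $m$ of the $Y_i$ exceed this level is at most $(Ne^{-2m})^m\le e^{-m^2}\le e^{-K}$. Since $m\omega\lesssim m^{\ell-1}$, the choice $m_\ell=\lceil\lambda^Cm\rceil$ and Lemma~\ref{lem:good} complete the induction.

(ii) We may assume $|I|\le1$, provided the failure probability is $o(e^{-K})$. Except with probability $e^{-N^3}$, each matrix with rows $(g_{r,j})_j$ has norm at most $N^2$. In that case $\|\Phi_r\|,\|\Phi_r'\|\le N^{2L}$ for all $r$.

Fix $1\le k<L$ and condition on $\cF_k$, assuming these bounds for $r=k$. Let $J$ be one of the $P_{k-1}$ cells, and let $X\le n_k+1\le N$ count the switches in $J$ of one neuron of layer $k+1$. Propositions~\ref{prop:pin} and~\ref{prop:length}(iii) give $\|X\|_{L^j}\lesssim j$ for $j\le N$, and this is trivial for $j>N$. Hence $\E\exp(\lambda^{-C}X)\le2$. Layer $k+1$ therefore has at most $3\lambda^CK$ switches in $J$, except with probability $2^Ne^{-3K}\le e^{-2K}$.

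A union bound over cells and layers gives $P_{k+1}\lesssim KP_{k-1}$ for all $k$, except with probability $LN^Le^{-2K}+e^{-N^3}$. Iterate from $P_0=1$, and use $P_L\le NP_{L-1}$ if $L$ is odd. Since $R_N(I)\le P_L$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Fix $t$, and let $Z_j=(z_{r,j}(t),z_{r,j}'(t))^{\mathsf T}$. Almost surely,
\[
Q_r=\operatorname{diag}(\beta_{r+1},0)+\frac{\gamma_{r+1}}{n_r}\sum_j\mathbf 1\{z_{r,j}(t)>0\}Z_jZ_j^{\mathsf T}.
\]
Given $\cF_{r-1}$, the $Z_j$ are independent $N(0,Q_{r-1})$ vectors. The summands have mean $Q_{r-1}/2$ by symmetry, and their entries have subexponential norm at most $C\tr Q_{r-1}$. Thus
\[
\bar Q_r:=\E Q_r=\begin{pmatrix}A_{r+1}+B_{r+1}t^2&B_{r+1}t\\B_{r+1}t&B_{r+1}\end{pmatrix},
\]
and Bernstein's inequality gives, for $K\le N$,
\[
\|Q_r-\bar Q_r\|_{L^K}\le C\|Q_{r-1}-\bar Q_{r-1}\|_{L^K}+C\sqrt{K/N}\,\|\tr Q_{r-1}\|_{L^K}.
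\]
Since $Q_0=\bar Q_0$, induction yields $\|Q_r-\bar Q_r\|_{L^K}\le C\sqrt{K/N}$. The matrices $\bar Q_r(t)$ are uniformly positive definite, so $\phi$ is Lipschitz near them. Also, $\phi(Q_r)\le(\tr Q_r/\beta_{r+1})^{1/2}$. Hence $|\phi(Q_r)-\phi(\bar Q_r)|\le C\|Q_r-\bar Q_r\|$ always. Since $\phi(\bar Q_{\ell-1})=\rho_\ell$, the lemma follows from (F2) and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\mathsf W_r$ be the matrix with rows $g_{r,j}$. Except with probability $Le^{-N}$, we have $\|\mathsf W_r\|\le C_0\sqrt{n_r}$ for all $r$; see \cite[Theorem~4.4.5]{Ver}. This gives (G1), with a constant independent of $\delta_0$. For the other properties, condition on $\cF_{r-1}$, assume $\cG_{r-1}$, and write $n=n_r$.

By (F2) and (G1), a neuron of layer $r$ has a zero in $I$ with probability at most $C\delta_0$. Choose $\delta_0$ so that this is at most $\alpha/2$. The neuron is positive at $a$ with probability $1/2$. Hoeffding's inequality gives (G2), except with probability $e^{-cN}$.

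For (G3), let $E$ be the span of $\Phi_{r-1}(I)$. Its dimension is that of the span of the coordinate functions of $\Phi_{r-1}$ on $I$. An activation without a switch is, on $I$, a linear combination of $1$, $t$ and earlier activations. Hence $\dim E\le2+L\alpha N\le n/6$. For a unit vector $v$ and a set $Z$ of $\lceil n/3\rceil$ rows, bounding the Gaussian density gives
\[
\Pp\big(\|(\mathsf W_rv)_Z\|\le2\eta\sqrt n\big)\le(C\eta)^{n/3}
\]
for small $\eta$. Take a union bound over $Z$ and over an $(\eta/C_0)$-net of the unit sphere of $E$. The total is at most $2^n(3C_0/\eta)^{n/6}(C\eta)^{n/3}\le e^{-n}$ for a small constant $\eta$. Outside this event, the norm bound gives $\|(\mathsf W_rv)_Z\|\ge\eta\sqrt n\|v\|$ for all $Z$ and all $v\in E$. By (G2), we can choose $Z$ among the neurons that are positive throughout $I$. The $Z$-coordinates of $\Phi_r$ are then $\sqrt{\gamma_{r+1}/n}\,(\mathsf W_r\Phi_{r-1})_Z$. A left inverse of this map on $E$ gives $\Pi_r$.

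For (G4), both sides depend on $J$ only through the cells of the first $r-1$ layers that its interior meets. There are at most $N^{2L}$ cases. If $\Omega_{r-1}(J)=0$, both sides vanish. Otherwise $Y_j=\osc_Jz_{r,j}'/\Omega_{r-1}(J)$ is the maximum of at most $N^{2L}$ absolute values of centered Gaussians of variance at most one. So $\E e^{Y_j^2/4}\le2N^{2L}$. By independence, $\Pp(\sum_jY_j^2>C\lambda n)\le e^{-n}$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
We use two standard facts \cite{Bor,CW}. If a real random variable $Y$, not necessarily centered, has a log-concave density and $\E Y^2=1$, then for $u>0$,
\begin{equation}\label{eq:lc}
\Pp(|Y|\le u)\le Cu,\qquad\Pp(|Y|\ge u)\le Ce^{-u/C}.
\end{equation}
Let $v_0,v_1,\dots$ be the vertices of $\Phi$. Almost surely, $X$ is the sum of the indicators of the at most $2P$ convex sets $\{\pm\langle g,v_{i-1}\rangle<0<\pm\langle g,v_i\rangle\}$. Hence $\E X^j=\sum_A\E[X\mathbf 1_A]$, where $A$ runs over the intersections of $(j-1)$-tuples of these sets. Put $\kappa=j\log(2P)$. The terms with $\Pp(A)<e^{-\kappa}$ contribute at most $(2P)^{j-1}Pe^{-\kappa}\le1$.

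For any other $A$, let $\nu$ be the law of $g$ given $A$, and let $\Sigma=\E[gg^{\mathsf T}\mid A]$. The law $\nu$ is log-concave because $A$ is convex. Writing $\mathrm{KL}$ for relative entropy,
\[
\kappa\ge-\log\Pp(A)=\mathrm{KL}(\nu\,|\,N(0,\Id))=\mathrm{KL}(\nu\,|\,N(0,\Sigma))+\Ent(\Sigma)\ge\Ent(\Sigma).
\]
A zero on the $i$th piece forces $|\langle g,\Phi(t)\rangle|\le|\langle g,v_i-v_{i-1}\rangle|$ for every $t$ in that piece. Linear images of $\nu$ are log-concave. By \eqref{eq:lc}, the $\nu$-probability of such a zero is at most
\[
\frac1P+C\log(2P)\frac{\|v_i-v_{i-1}\|_\Sigma}{\|\Phi(t)\|_\Sigma}.
\]
Average over $t$ in the piece and sum over $i$. This gives
\[
\E[X\mid A]\le M:=1+C\log(2P)\cL_\kappa(\Phi,J).
\]
Consequently $\E X^j\le1+M\,\E X^{j-1}\le1+M\|X\|_{L^j}^{j-1}$, which implies $\|X\|_{L^j}\le M+1$.
\end{proof}

\section{Proof of Proposition \ref{prop:length}: distorted length}\label{app:length}

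This appendix is deterministic. Fix $\Sigma$ with $\Ent(\Sigma)\le\kappa$, and put $\Psi=\Sigma^{1/2}\Phi_k$ and $\theta=\sqrt{4\kappa+2}$. In case (iii), we rename $J$ as $I$.

The eigenvalues $\sigma_i$ of $\Sigma$ satisfy $\sum_i(\sigma_i-1-\log\sigma_i)\le2\kappa$. Each term is at least $\max\{0,\ \sigma_i/2-1,\ -1-\log\sigma_i\}$. Hence, for $y\ge2$,
\begin{equation}\label{eq:spec}
e^{-2\kappa-1}\le\sigma_i\le\theta^2,\qquad
\#\{i:\sigma_i\le e^{-y}\}\le\frac{4\kappa}y,\qquad
\tr(\Sigma-2\Id)_+\le4\kappa.
\end{equation}

A \emph{gauge of level $r$} is one of the following functions $w$ of an interval. For $r=k$, it is $w(J)=\sup_J\|\Psi'\|$. For $1\le r<k$, it is $w=\Omega_r$. In case (iii), only level $k$ is used. Gauges are monotone under inclusion. By \eqref{eq:spec}, the bound $\|\Phi_k\|\ge\sqrt{\beta_{k+1}}$ and $\kappa\ge\lambda$, there is $\Lambda=C\kappa$ such that
\[
e^{-\Lambda}\le\|\Psi\|\le e^\Lambda,\qquad w\le e^\Lambda.
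\]
For $J=[t,t']$, write
\[
\Phi[J]=\frac{\Phi(t')-\Phi(t)}{t'-t},\qquad
\tau(J)=\frac{\|\Psi(t)\|+\|\Psi(t')\|}{t'-t}.
\]
Then $\tau(J)\ge\|\Psi[J]\|$, and $\tau(J)\ge e^{-\Lambda}$ since $|I|\le1$.

\begin{definition}[Dips and turns]
Fix a gauge $w$ of level $r$.
\begin{enumerate}
\item An interval $J$ is a \emph{dip of depth $x$} if $\min_J\|\Psi\|\le e^{-x}|J|w(J)$.
\item A \emph{turn of depth $y$} is an interval $H$ divided into consecutive intervals $H^-,H^0,H^+$ with $\tau(H^\pm)\le e^{-y}V$, where $V=w(H^0)$ is its \emph{height}.
\item A turn $H$ contained in an interval $B$ is \emph{flat in $B$} if $o_r(B)\le V/(40\theta)$.
\item The set $Z(H,B)$ consists of the neurons of layer $r$ that have exactly one zero in the interior of $B$, this zero being in the interior of $H$.
\end{enumerate}
\end{definition}

All depths are at most $2\Lambda$. Below, intervals are called disjoint if their interiors are. Disjoint turns in the same $B$ have disjoint sets $Z(H,B)$. The first lemma converts dips into turns, and the second charges each flat turn to the entropy of $\Sigma$.

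\begin{lemma}[From dips to turns]\label{lem:turns}
Suppose there are $q\le N^{2L}$ disjoint dips of depth $x\ge4$. Then there are $y\ge x/8$ and $q'\ge0$ disjoint turns of depth $y$ such that $qx\lesssim\kappa+q'y$.
\end{lemma}

\begin{lemma}[Cost of a flat turn]\label{lem:flat}
Fix a gauge of level $r$, and let $y$ exceed a sufficiently large constant. There are nonnegative weights on the neurons of layer $r$, with total at most $12\kappa/y$, such that $Z(H,B)$ has weight at least $1$ whenever $H$ is a turn of depth $y$ that is flat in $B$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Put $p=\lceil\kappa\rceil$ in case (i) and $p=4m$ in case (ii), so that $p\ge\sqrt\kappa$. We prove by induction on $r$ that there is a constant $C_r$ such that any $q$ disjoint dips of level $r$ and depth $x\ge C_r\log\lambda$ satisfy
\begin{equation}\label{eq:claim}
qx\lesssim\kappa p^{r-1}.
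\end{equation}
The asserted bound is smaller than $N^{2L}$. By passing to a subfamily, it therefore suffices to treat $q\le N^{2L}$. Take the $q'$ turns of depth $y$ from Lemma~\ref{lem:turns}. We may assume $q'\ge1$, and we must show $q'y\lesssim\kappa p^{r-1}$.

If $r=1$, then $o_1(I)=0$, so every turn is flat in $I$. The sets $Z(H,I)$ are disjoint, and Lemma~\ref{lem:flat} gives $q'y\le12\kappa$.

Let $r\ge2$. Divide the turns into groups of $p$ consecutive ones. The fewer than $p$ remaining turns contribute at most $2p\Lambda\lesssim\kappa p^{r-1}$ to $q'y$. The convex hulls $B$ of the groups are disjoint. Call a group \emph{rough} if at least $p/2$ of its turns are not flat in its hull, and \emph{smooth} otherwise.

\emph{Rough groups.} Such a group contains a turn $H$ that is not flat and has $|H|\le2|B|/p$. By (G4), its height satisfies
\[
V<40\theta\,o_r(B)\le C\sqrt{\kappa\lambda}\,\Omega_{r-1}(B).
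\]
Since $p\ge\sqrt\kappa$,
\[
\min_B\|\Psi\|\le|H|\,\tau(H^-)\le e^{-y}|H|V\le C\sqrt\lambda\,e^{-y}|B|\,\Omega_{r-1}(B).
\]
If $C_r\ge16C_{r-1}$ is large enough, $B$ is thus a dip of level $r-1$ and depth $y/2\ge C_{r-1}\log\lambda$. By induction, the number of rough groups is $\lesssim\kappa p^{r-2}/y$. Their turns contribute $\lesssim\kappa p^{r-1}$ to $q'y$.

\emph{Smooth groups.} In case (i) there are none, since one would give more than $\kappa/2\ge12\kappa/y$ disjoint sets of weight at least $1$. In case (ii), a smooth group has more than $2m$ flat turns, with disjoint sets $Z(H,B)$. At most $m$ neurons of layer $r$ have more than $m^{r-1}$ zeros, so at least $m$ of these sets contain no such neuron. Any other neuron belongs to at most $m^{r-1}$ of the sets over all groups, because each membership requires a zero inside the turn. Summing the weights gives
\[
m\cdot\#\{\text{smooth groups}\}\le m^{r-1}\cdot12\kappa/y.
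\]
Their turns contribute at most $48\kappa m^{r-1}$ to $q'y$. This proves \eqref{eq:claim}.

Now take the gauge of level $k$ and $x=C_k\log\lambda$. Cut $I$ into $q$ intervals on each of which $\int\|\Psi'\|/\|\Psi\|=e^x$, and one remainder with a smaller integral. Each of the $q$ intervals $J$ is a dip of depth $x$, since its integral is at most $|J|w(J)/\min_J\|\Psi\|$. Therefore
\[
\int_I\frac{\|\Psi'\|}{\|\Psi\|}\le(q+1)\lambda^{C_k}\lesssim\kappa p^{k-1},
\]
which proves (i) and (ii). In case (iii), we have $o_k(I)=0$. The argument given for $r=1$ then applies at level $k$ and yields $qx\lesssim\kappa$, and the same cutting concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:turns}]
We first prove a statement about sequences. Let $u_1,\dots,u_q\in[-\Lambda,\Lambda]$, with $q\le N^{2L}$, and let $1\le x\le2\Lambda$. Then there are $y\in[x/2,4\Lambda]$ and $q'\ge0$ triples $i<j<l$, with disjoint index ranges $\{i,\dots,l\}$, such that
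\begin{equation}\label{eq:peak}
\max\{u_i,u_l\}\le u_j+x-y,\qquad qx\lesssim\Lambda+q'y.
\end{equation}
Losing a factor $2$, assume that $q$ is a power of two. For a dyadic block $T$ of indices, put $\mathrm{hi}(T)=x+\max_Tu_i$ and $\mathrm{lo}(T)=\min_Tu_i$, and call their difference the range of $T$. If $T$ has halves $T'$ and $T''$, put
\[
d_T=\min\{\mathrm{hi}(T'),\mathrm{hi}(T'')\}-\max\{\mathrm{lo}(T'),\mathrm{lo}(T'')\}.
\]
This is the sum of the ranges of $T'$ and $T''$ minus the range of $T$. Telescoping gives $\sum_Td_T\ge qx-4\Lambda$. There are $q-1$ terms, so those with $d_T<x/2$ contribute at most $qx/2$. Sort the others by the size of $T$ and by the dyadic scale of $d_T\in[x/2,4\Lambda]$. There are $O(\lambda^2)$ classes. We thus find $y\in[x/2,4\Lambda]$ and $q''\ge0$ disjoint blocks with $d_T\ge y$ and $qx\lesssim\Lambda+q''y$.

Pair up consecutive blocks $T_1<T_2$. Let $i$ minimize $u$ on the left half of $T_1$, and let $l$ minimize it on the right half of $T_2$. Let $j$ maximize $u$ on the union of the other two halves. Then $u_j+x-u_i\ge d_{T_1}\ge y$ and $u_j+x-u_l\ge d_{T_2}\ge y$. This proves \eqref{eq:peak} with $q'=\lfloor q''/2\rfloor$.

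Now order the dips $J_1,\dots,J_q$ from left to right, and let $t_i$ minimize $\|\Psi\|$ on $J_i$. Apply \eqref{eq:peak} to $u_i=\log\|\Psi(t_i)\|$, obtaining $q_1$ triples and $y_1\ge x/2\ge2$. For each triple, $\|\Psi(t_i)\|$ and $\|\Psi(t_l)\|$ are at most $e^{-y_1}|J_j|w(J_j)$. The interval $J'=[t_i,t_l]$ contains $J_j$, so
\[
\tau(J')\le2e^{-y_1}w(J')\le e^{-y_1/2}w(J').
\]
These intervals $J_1',\dots,J_{q_1}'$ are disjoint, and $\log\tau(J_i')\in[-\Lambda,\Lambda]$. Apply \eqref{eq:peak} to this sequence with $y_1/2$ in place of $x$. We get $y\ge x/8$ and $q'$ triples with $q_1y_1\lesssim\Lambda+q'y$ and
\[
\max\{\tau(J_i'),\tau(J_l')\}\le e^{y_1/2-y}\tau(J_j')\le e^{-y}w(J_j').
\]
Each triple gives a turn, with $H^-=J_i'$, $H^+=J_l'$ and $H^0\supset J_j'$ the interval between them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\Pi=\Pi_{r+1}\cdots\Pi_k$, which is the identity if $r=k$. Then $\Phi_r=\Pi\Phi_k$ and $\|\Pi\|\le C$. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $e^{-y}$, and let $\mathsf P_F$ be the orthogonal projection onto $F=\Pi E$. Define
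\[
T=2\mathsf P_F+y^{-1}(\Sigma-2\Id)_+,
\]
omitting the second term if $r<k$. The weights are the diagonal entries of $T$ in the neuron coordinates. By \eqref{eq:spec}, $\tr T\le12\kappa/y$. Since $T$ is positive semidefinite, it suffices to find, for a flat turn, a unit vector $v$ supported on $Z=Z(H,B)$ with $\langle v,Tv\rangle\ge1$.

For a point $t$ in the interior of $H^0$ that is not a switch, put
\[
\zeta=\Phi_r'(t)-\Phi_r[H^-],\qquad \xi=\Phi_r[H^+]-\Phi_r[H^-].
\]
If $r<k$, the triangle inequality allows us to choose $t$ with $\|\zeta\|\ge V/2$. If $r=k$, choose $t$ with $\|\Psi'(t)\|=V$, so that $\|\zeta\|_\Sigma\ge V-\tau(H^-)\ge V/2$. In both cases $\|\zeta\|\ge V/(2\theta)\ge20o$, where $o=o_r(B)$.

We next show that $\zeta$ and $\xi$ are nearly supported on $Z$. A neuron $j\notin Z$ has either no zero inside $H$ or at least two zeros inside $B$. In the first case, $h_{r,j}'=z_{r,j}'$ throughout $H$ or $h_{r,j}'=0$ throughout $H$. In the second case, $0\in[\inf_Bz_{r,j}',\sup_Bz_{r,j}']$. Either way,
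\[
\osc_Hh_{r,j}'\le\osc_Bz_{r,j}'.
\]
A neuron $j\in Z$ has no zero on one side of $t$, and the same oscillation bound holds on that side. Secant slopes are averages of derivatives. Hence, with $o_j=\sqrt{\gamma_{r+1}/n_r}\,\osc_Bz_{r,j}'$, we have $|\zeta_j|,|\xi_j|\le o_j$ for $j\notin Z$, and $\min\{|\zeta_j|,|\zeta_j-\xi_j|\}\le o_j$ for $j\in Z$. The constant coordinate contributes nothing. Writing $\zeta_Z$ and $\xi_Z$ for the coordinate projections, we obtain
\[
\|\zeta-\zeta_Z\|\le o,\qquad\|\xi-\xi_Z\|\le o,\qquad
\|\xi\|\ge\|\zeta\|-o\ge\tfrac{19}{20}\|\zeta\|\ge19o.
\]

Suppose first that $\|\zeta\|\ge e^{-y/4}V$. The vector $\xi^*=\Phi_k[H^+]-\Phi_k[H^-]$ satisfies $\|\xi^*\|_\Sigma\le2e^{-y}V$, so $\dist(\xi^*,E)\le2e^{-y/2}V$. Since $\xi=\Pi\xi^*$, for large $y$,
\[
\dist(\xi,F)\le Ce^{-y/2}V\le Ce^{-y/4}\|\xi\|\le\|\xi\|/19.
\]
Thus $v=\xi_Z/\|\xi_Z\|$ has $\dist(v,F)\le1/9$, and $\langle v,2\mathsf P_Fv\rangle\ge1$.

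Suppose instead that $\|\zeta\|<e^{-y/4}V$. For large $y$ this forces $r=k$, and then $\|\zeta_Z\|_\Sigma\ge V/2-\theta o\ge V/4$. Hence $v=\zeta_Z/\|\zeta_Z\|$ satisfies $\langle v,\Sigma v\rangle\ge e^{y/2}/16\ge y+2$, and $\langle v,(\Sigma-2\Id)_+v\rangle\ge y$.
\end{proof}

\section{Proofs of Propositions \ref{prop:gauss} and \ref{prop:plant}: lower bounds}\label{app:lower}

Gaussian deviations are produced by changing the number of neurons that switch in the last layer. Larger deviations are produced by building a sawtooth one layer at a time.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Cut $I$ into finitely many fixed pieces of length at most $\delta_0$. Let $\mathcal E\in\cF_{L-1}$ be the event that $\cG_{L-1}$ holds on each piece and that
\[
\Big|\sum_{\ell<L}S_\ell+n_L\mu_L-M_N(I)\Big|\le s/2.
\]
By Proposition~\ref{prop:upper}(i) with $K=2$ and Lemma~\ref{lem:good}, $\Pp(\mathcal E)\ge1/2$. Condition on $\cF_{L-1}$, on $\mathcal E$. Propositions~\ref{prop:pin} and~\ref{prop:length}(i) give $\E N_{L,1}^2\lesssim1$.

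We claim that $p_*=\Pp(N_{L,1}\ge1)$ lies in $[c,1-c]$. Let $[a,a']$ be the first piece. The vectors $\Phi_0(a)$ and $\Phi_0(a')$ are linearly independent. By (G3) and (G1), the angle between $\Phi_{L-1}(a)$ and $\Phi_{L-1}(a')$ is therefore at least $c$. The probability of opposite signs at $a$ and $a'$ is this angle divided by $\pi$, so $p_*\ge c$. Next, (G1) gives $\E\sup_I|z_{L,1}-b_{L,1}|\le C$. The bias is independent of this supremum, so $z_{L,1}$ is negative throughout $I$ with probability at least $c$. This proves the claim. It also gives $\Pp(R_N(I)=0)\ge c^{n_L}/2$ unconditionally.

The number $Y$ of neurons of layer $L$ with a switch is binomial with parameters $n_L$ and $p_*$. By Stirling's formula, each of the events $\pm(Y-n_Lp_*)\ge2s$ has probability at least $e^{-Cs^2/N}$ in the stated range. Given $Y$, the count $S_L$ is a sum of $Y$ i.i.d.\ variables with mean $\mu_L/p_*\ge1$ and variance $\lesssim1$. By Chebyshev's inequality, it lies within $s/2$ of $Y\mu_L/p_*$ with probability at least $1/2$. Removing the conditioning, we get
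\[
\Pp\Big(\pm\Big(\sum_\ell S_\ell-M_N(I)\Big)\ge s\Big)\ge\tfrac14e^{-Cs^2/N}.
\]
Finally, $\Pp(R_N(I)\ne\sum_\ell S_\ell)\le e^{-cN}$ by Proposition~\ref{prop:upper}(i). This is at most half the last bound if $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
Call the first $m_r$ neurons of layer $r$ \emph{special} and the others \emph{ordinary}. A \emph{chord} is a maximal segment of $U$ parallel to the first axis. A \emph{swing} of a function is a subsegment of a chord on which the function is at most $0$ at one end and at least $1$ at the other. We construct decreasing events in $\cF_r$ on which:
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $\Phi_r$ is bounded by $C$ and is $C$-Lipschitz on $U$;
\item for a deterministic vector $v_r$ with $\|v_r\|\le N^C$, the function $F_r=\langle v_r,\Phi_r\rangle$ has $m_0m_1\cdots m_r$ swings with disjoint interiors on every chord;
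\item the ordinary preactivations of the first $r$ layers have no zero in $U$ (first variant), or are negative on $U$ (second variant).
\end{enumerate}
For $r=0$, let $F_0(x)$ be the first coordinate of $(x-x_0)/\varrho$. Given step $r-1$, condition on $\cF_{r-1}$, write $m=m_r$, and let $E$ be the span of $\Phi_{r-1}(U)$. As in the proof of Lemma~\ref{lem:good}, property (P3) gives $\dim E\le C\max_\ell m_\ell$ in the first variant. It gives $\dim E\le Cm_{r-1}$ in the second.

\emph{Special neurons.} One coordinate of $\Phi_{r-1}$ is constant. Hence, for $\eta=N^{-C}$, there are vectors $u_j$ of norm at most one with
\[
\langle u_j,\Phi_{r-1}\rangle=\eta\big(F_{r-1}-(j-1)/m\big),\qquad1\le j\le m.
\]
We require that the projection of $g_{r,j}-u_j$ onto $E$ have norm at most $\eta N^{-3}$ for all $j\le m$. Working coordinatewise in an orthonormal basis of $E$, we see that this has probability at least $\exp(-C\lambda m\dim E)$. By (P1), it implies
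\begin{equation}\label{eq:approx}
\big|\eta^{-1}z_{r,j}-\big(F_{r-1}-(j-1)/m\big)\big|\le\frac1{6m^2}\quad\text{on }U.
\end{equation}
Put $c_1=3m$ and $c_j=(-1)^{j-1}6m$ for $j\ge2$. The sawtooth
\[
\mathsf T(u)=-1+\sum_{j\le m}c_j\big(u-(j-1)/m\big)_+
\]
takes the values $-1$ and $2$ alternately at $u=0,1/m,\dots,1$. By \eqref{eq:approx}, the function $F_r=-1+\eta^{-1}\sum_{j\le m}c_jh_{r,j}$ differs from $\mathsf T\circ F_{r-1}$ by at most $1$ on $U$. Along a swing of $F_{r-1}$, starting from its low end, consider the first points at which $F_{r-1}$ equals $0,1/m,\dots,1$. They delimit $m$ swings of $F_r$. This gives (P2).

\emph{Ordinary neurons.} By (P1) and the Sudakov--Fernique inequality, $\E\osc_Uz_{r,j}\le C\varrho$. The bias is independent of $z_{r,j}-b_{r,j}$ and has a bounded density. So $z_{r,j}$ has a zero in $U$ with probability at most $C\varrho\le1/5$. By symmetry, it is negative on $U$ with probability at least $2/5$. Thus (P3) holds in layer $r$ with probability at least $e^{-C\varrho N}$ in the first variant, and at least $(2/5)^N\ge2e^{-N}$ in both.

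We also require that the matrix of ordinary rows have norm at most $C\sqrt N$. This fails with probability at most $e^{-N}$, so it costs at most a factor $2$. The projections of the special rows onto $E$ have norm at most $2$. Together, these bounds give (P1).

Special and ordinary rows are independent. Multiplying the conditional probabilities over the layers gives the two terms of the stated bound, one for each variant.

On the resulting event, \eqref{eq:approx} shows that each special neuron $j\ge2$ of layer $L$ has a zero inside every swing of $F_{L-1}$. The restriction of the network to a fixed chord is a one-dimensional network of the same type, with a modified $\beta_1$. By (F1) and Fubini's theorem, almost surely almost every chord contains at least
\[
(m_L-1)m_1\cdots m_{L-1}\ge\tfrac12m_1\cdots m_L
\]
kinks. The measure of the kink set is at least the integral of this count over the face of $U$ orthogonal to the chords, which has measure $\varrho^{d-1}$.
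\end{proof}

\section{Proof of Theorem \ref{thm:high}: higher dimensions}

We average the one-dimensional moment bounds over lines. Parametrize lines as $\mathfrak l=y+\R v$ with $\|v\|=1$ and $y\perp v$. Let $\mathrm d\mathfrak l=\mathrm dy\,\sigma(\mathrm dv)$, where the rotation-invariant measure $\sigma$ is normalized by $\int|\langle v,\xi\rangle|\,\sigma(\mathrm dv)=\|\xi\|$. The lines meeting $D$ have finite measure.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Almost every line avoids the faces of codimension two of the affine partition of $f_N$ and crosses its facets transversally. The gradient jump across a facet is normal to it. On such a line, the kinks of the restriction in $D$ are therefore exactly the points of $\mathcal R_N(D)$. Crofton's formula \cite{SW} gives
\[
\mathcal H^{d-1}(\mathcal R_N(D))=\int R_N(D\cap\mathfrak l)\dd\mathfrak l.
\]
The restriction to $\mathfrak l$ is the one-dimensional model with $\beta_1$ replaced by $\beta_1+\gamma_1\|y\|^2$. This replaces $A_\ell$ by $A_\ell+B_\ell\|y\|^2$. At $x=y+tv$, its density $\rho_\ell(t)$ equals
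\[
\frac{\sqrt{(A_\ell+B_\ell\|y\|^2)B_\ell}}{\pi s_\ell(x)}
=\frac1\pi\sqrt{\frac{\langle v,\Gamma_\ell(x)v\rangle}{s_\ell(x)}}
=\frac{\E|\langle v,\Gamma_\ell(x)^{1/2}G\rangle|}{\sqrt{2\pi s_\ell(x)}}.
\]
Integrating in $x$ and $v$ shows that $\int M_N(D\cap\mathfrak l)\dd\mathfrak l=M_N(D)$. Hence $\Delta_{N,d}$ is the integral of the one-dimensional deviations.

The bounds of Theorem~\ref{thm:one}(iii) are uniform over these lines, since they use only Proposition~\ref{prop:upper}(i). Minkowski's inequality transfers them to the positive and negative parts of $\Delta_{N,d}$. Markov's inequality, with $K=\lambda^{-C'}\psi_N(s)$ and $K=\lambda^{-C'}s^2/N$ respectively, gives the two tail bounds. For the lower tail, only $s\le M_N(D)=O(N)$ needs to be considered.

For the last assertion, let $L\ge3$, and put
\[
m=\lceil\Theta N^{d/(2d+L-2)}\rceil,\qquad \varrho=m^2/N,
\]
where $\Theta$ is a constant. Then $\varrho\to0$, so $D$ contains a cube of side $\varrho$. Apply Proposition~\ref{prop:plant} with all $m_\ell=m$. With probability at least $\exp(-C\lambda m^2)$, the kink measure is at least
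\[
\tfrac12\varrho^{d-1}m^L\ge\tfrac12\Theta^{2d+L-2}N.
\]
For large $\Theta$, this exceeds $M_N(D)+\varepsilon N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDFZ} R.~Basu, A.~Dembo, N.~Feldheim and O.~Zeitouni. Exponential concentration for zeroes of stationary Gaussian processes. arXiv:1709.06760.
\bibitem{Bor} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{EK} A.~Edelman and E.~Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32 (1995), 1--37.
\bibitem{HR} B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks. \emph{Proc. ICML}, PMLR 97 (2019), 2596--2604.
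\bibitem{JOR} S.~Janson, K.~Oleszkiewicz and A.~Ruci\'nski. Upper tails for subgraph counts in random graphs. \emph{Israel J. Math.} 142 (2004), 61--92.
\bibitem{KJK} J.~Kogan, H.~Jananthan and J.~Kepner. Complexity of one-dimensional ReLU DNNs. arXiv:2512.08091.
\bibitem{Li} J.~Li. Tropical boundary complexity of deep ReLU binary classifiers. arXiv:2612.08594.
\bibitem{MPPTT} C.~Macci, B.~Pacchiarotti, K.~Papagiannouli, G.~L.~Torrisi and D.~Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276.
\bibitem{Mau} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4 (2003).
\bibitem{MPCB} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. \emph{Adv. Neural Inf. Process. Syst.} 27 (2014).
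\bibitem{OH} R.~\"Ozkan and C.~Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695.
\bibitem{OH2} R.~\"Ozkan and C.~Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014.
\bibitem{Pri} L.~Priya. Overcrowding estimates for zero count and nodal length of stationary Gaussian processes. arXiv:2012.10857.
\bibitem{SW} R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT}, PMLR 49 (2016), 1517--1539.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vog} Q.~Vogel. Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958.
\end{thebibliography}

\end{document}
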